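# Degree Thresholds for Aggregating a Fixed Evolutionary Game on Large-Scale Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward equivalence reduces a weighted networked evolutionary game (WNEG) to a smaller system by merging players into super players. The known criterion asks a partition to work for all games at once, and almost no large regular network of high degree meets it nontrivially. This paper asks how well connected a network must be before aggregation is always possible for a given game with $k$ strategies, under myopic best response. On regular networks the threshold degree has order $k^6$. Above it, every network can be aggregated into two super players, whatever the game. Below it, for fixed degrees above an absolute constant, one explicit game leaves almost all regular networks with no nontrivial aggregation. For a fixed number $M$ of super players of comparable size, the threshold has order $k^{2M+2}$. It has order $k^{2M+4}$ when every player has an external control of fixed relative weight. The existence results also hold for weighted networks, in terms of an effective degree.

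**Key Words:** Aggregation, backward equivalence, best response, discrepancy, random regular networks.

## 1 Introduction

Games on networks have been a standard model of collective behavior since the work of Nowak and May [1]. With $n$ players and $k$ strategies, their dynamics can be written as a linear system of dimension $k^n$ [2], which is too large to analyze directly. One remedy is backward equivalence. This is a partition of the players such that agreement within every class, once present, lasts forever. The trajectories that start with such agreement are then described exactly by a system with one super player per class. The method is well developed for Boolean networks [3].

Wang and Wu [4] brought this method to WNEGs under myopic best response. They showed that a partition is a backward equivalence for all games if and only if any two players of one class give the same share of their weight to each class. On a regular network, this *equal-share condition* says that the partition is equitable. Isaev et al. [5] proved that a random regular network of sufficiently large degree has no nontrivial equitable partition. The criterion therefore gives no reduction on a typical network of this kind.

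In applications, however, the game is known before the partition is chosen. A single game does not react to every difference in weights, so it may admit backward equivalences that the criterion misses. We ask when such partitions must exist, and show that the answer is governed by a comparison between the degree and a power of $k$. There are three contributions.

(i) Every weighted network of effective degree at least $227M^8k^{2M+2}$ has a backward equivalence with exactly $M\ge2$ classes, for every game with $k$ strategies. With external control, the exponent $2M+4$ suffices (Theorem 4.1).

(ii) The order $k^6$ for two classes is optimal. For fixed degrees between an absolute constant and a small multiple of $k^6$, one explicit game leaves almost all regular networks without any nontrivial backward equivalence (Theorem 5.1). The proof strengthens the result of [5] quoted above, for fixed degree, to approximately equitable partitions, with a tolerance of optimal order (Theorem 5.3).

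(iii) For every fixed $M\ge 2$, the exponents $2M+2$ and $2M+4$ are optimal when each of the $M$ classes must contain a fixed fraction of the players (Theorem 5.4).

Section 2 fixes notation and states the results we cite. Section 3 poses the question. Section 4 constructs the aggregation, and Section 5 proves the matching limits. Section 6 concludes, and the Appendix contains the probabilistic proofs.

## 2 Preliminaries

We use the following notation.

- $[a:b]$ is the set of integers from $a$ to $b$. Logarithms are natural.
- $\delta_k^a$ is the $a$-th column of the $k\times k$ identity matrix.
- For a vector $x$ and an index set $I$, $x(I):=\sum_{a\in I}x_a$.
- A *count vector* is a vector of nonnegative integers with sum $d$. $\mathrm{Mult}(d,\rho)$ is the multinomial law on count vectors with probability vector $\rho$.
- A *$d$-regular network* is a simple $d$-regular graph with unit weights. In it, $\deg_U(i)$ is the number of neighbors of $i$ in $U$.
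- $\mathcal G_{n,d}$ is a uniformly random $d$-regular network on $[1:n]$. An event holds *a.a.s.* if its probability tends to one as $n\to\infty$, with $dn$ even and all other parameters fixed.

The first cited result is the recent solution of the Komlós problem. A second proof of the conjecture is given in [7]. Theorems 5.1, 5.3 and 5.4 do not depend on it.

**Lemma 2.1** ([6, Theorem 1.1]). *Let $K=3\sqrt{2\pi}$. For any finitely many real vectors $v_j$ with $\|v_j\|_2\le1$, there are signs $\epsilon_j\in\{-1,1\}$ with $\|\sum_j\epsilon_jv_j\|_\infty\le K$.*

In the *pairing model*, each of $n$ players has $d$ half-edges, and the $dn$ half-edges are matched uniformly at random.

**Lemma 2.2** ([8], [9]). *Fix $d\ge3$.*

*i) The pairing is a simple graph with probability bounded away from zero as $n\to\infty$. Conditioned on this event, it has the law of $\mathcal G_{n,d}$.*

*ii) A.a.s., all adjacency eigenvalues of $\mathcal G_{n,d}$ except the largest have absolute value at most $3\sqrt d$.*

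## 3 Problem formulation

We use the model of [4].

**Definition 3.1.** A WNEG consists of the following.

(i) A network $(N,A)$, where $N=[1:n]$ and $A=(a_{ij})$ is symmetric and nonnegative with no zero row. Put
$$P_{ij}=\frac{a_{ij}}{\sum_la_{il}},\qquad P_i(U)=\sum_{j\in U}P_{ij}.$$

(ii) A game with strategies $[1:k]$, $k\ge2$, and payoff matrix $C=(c_{sa})$. For a probability vector $q$, let $\mathrm{br}(q)$ be the smallest $s$ that maximizes $\sum_ac_{sa}q_a$.

(iii) A control share $w\in[0,1)$ and the updating rule
$$x_i(t+1)=\mathrm{br}\Big((1-w)\sum_jP_{ij}\delta_k^{x_j(t)}+w\,\delta_k^{u_i(t)}\Big).\tag{1}$$

For $w=0$, this is the uncontrolled WNEG. For $w>0$, each player $i$ has an external pseudo-neighbor, which plays $u_i(t)\in[1:k]$ and carries the fraction $w$ of the weight of $i$.

Each set $\{q:\mathrm{br}(q)=s\}$ is defined by strict and weak linear inequalities, so it is convex. This geometric view of best response appears, for example, in [10].

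**Definition 3.2.** A partition $\mathcal H=\{H_1,\dots,H_M\}$ of $N$ is a *backward equivalence for $(C,w)$* if $x(t+1)$ is constant on every class whenever $x(t)$ and $u(t)$ are. A partition is *nontrivial* if $2\le M\le n-1$.

The two trivial partitions are always backward equivalences. For $\sigma\in[1:k]^M$, $u\in[1:k]$ and a probability vector $p\in\mathbb R^M$, put
$$\varphi_{\sigma,u}(p)=\mathrm{br}\Big((1-w)\sum_{a=1}^Mp_a\delta_k^{\sigma_a}+w\,\delta_k^u\Big).$$
Write $p\sim p'$ if all these functions agree at $p$ and $p'$. Let $p^i=(P_i(H_1),\dots,P_i(H_M))$. Then $\mathcal H$ is a backward equivalence exactly when $p^i\sim p^j$ for all $i,j$ in a common class. By comparison, the equal-share condition of [4] requires $p^i=p^j$.

Throughout the paper,
$$\mu=\begin{cases}M+1,&w=0,\\ M+2,&w>0.\end{cases}$$
There are at most $k^{\mu-1}$ distinct functions $\varphi_{\sigma,u}$.

**Definition 3.3.** The *effective degree* of the network is $D(A)=\big(\max_j\sum_iP_{ij}^2\big)^{-1}$.

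A $d$-regular network has $D(A)=d$. In general $D(A)\le n$, because $\sum_{i,j}P_{ij}^2\ge1$.

**Question:** How large must the degree be, in terms of $k$, for every network of that degree to have a nontrivial backward equivalence for every $k$-strategy game? How does the answer change with the number of super players and with external control?

## 4 Dimension reduction of the WNEG for a given game

### 4.1 Existence of backward equivalences

**Theorem 4.1.** *Let $k,M\ge2$ and $w\in[0,1)$, and suppose that*
$$D(A)\ge227\,M^8k^{2\mu}.$$
*Then for every $k$-strategy game $C$ there is a nontrivial backward equivalence for $(C,w)$ with exactly $M$ classes. If the network is regular, each class can be taken to have at least $n/(3M)$ players.*

The plan is to find a small ball of share vectors on which no best response changes, and then to place every player in that ball. The second step applies the binary rounding argument of Lovász, Spencer and Vesztergombi [11] to Lemma 2.1.

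**Lemma 4.2.** *For every $S\subseteq N$ and $\alpha\in[0,1]$, there is $T\subseteq S$ such that*
$$|P_i(T)-\alpha P_i(S)|\le K/\sqrt{D(A)}\qquad\text{for all }i\in N.$$

**Proof:** There are finitely many sets $T$, so by continuity we may assume that $\alpha$ is a multiple of $2^{-L}$. Start with the vector $x$ that equals $\alpha$ on $S$ and zero elsewhere.

For $l=L,L-1,\dots,1$, add $\pm2^{-l}$ to each entry that is an odd multiple of $2^{-l}$. The corresponding columns of $P$ have norm at most $D(A)^{-1/2}$. By Lemma 2.1, the signs can be chosen so that each entry of $Px$ moves by at most $2^{-l}K/\sqrt{D(A)}$. After this step, the entries of $x$ are multiples of $2^{-l+1}$ in $[0,1]$.

The final vector is the indicator of a set $T\subseteq S$. Summing the errors gives the bound. $\square$

**Proof of Theorem 4.1:** For $z\in\mathbb R^{M-1}$, define $p(z)_a=z_a-z_{a-1}$, where $z_0=0$ and $z_M=1$. Put
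$$h=\frac1{4M^2k^\mu},\qquad Q=\prod_{a=1}^{M-1}\Big[\frac aM-\frac1{4M},\ \frac aM+\frac1{4M}\Big].$$
If $z\in Q$ and $\|z'-z\|_1\le h$, then
$$p(z')_a\ge\frac1{2M}-h\ge\frac1{3M}\qquad\text{for all }a.\tag{2}$$

Choose $z$ uniformly in $Q$. Fix one function $f=\varphi_{\sigma,u}\circ p$ and one coordinate $a$. The level sets of $f$ are convex, so $f$ has at most $k-1$ change points on each line parallel to the $a$-th axis. Each side of $Q$ has length $1/(2M)$. Hence the probability that $f$ is not constant on the segment with endpoints $z\pm h\delta_{M-1}^a$ is at most $4Mh(k-1)$.

Summing over all functions and coordinates gives
$$k^{\mu-1}(M-1)\cdot4Mh(k-1)<1.$$
So we may fix $z\in Q$ such that every $f$ is constant on all these segments. By convexity, every $f$ is constant on their convex hull. That is,
$$\|z'-z\|_1\le h\quad\Longrightarrow\quad p(z')\sim p(z).\tag{3}$$

Let $T_M=N$. For $a=M-1,\dots,1$, apply Lemma 4.2 to $T_{a+1}$ with $\alpha=z_a/z_{a+1}$, and call the resulting set $T_a$. By induction,
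$$|P_i(T_a)-z_a|\le(M-a)K/\sqrt{D(A)}.$$
Since $4K^2=72\pi<227$, every player $i$ satisfies
$$\sum_{a=1}^{M-1}|P_i(T_a)-z_a|\le\frac{M^2K}{2\sqrt{D(A)}}\le h.$$

Put $T_0=\emptyset$ and $H_a=T_a\setminus T_{a-1}$. By (3), $p^i\sim p(z)$ for all $i$, so this partition is a backward equivalence. By (2), $P_i(H_a)\ge1/(3M)$, so no class is empty. The partition is nontrivial because $n\ge D(A)>M$. On a regular network, $|H_a|=\sum_iP_i(H_a)\ge n/(3M)$. $\square$

### 4.2 The aggregated system and its control

Let $p=p(z)$ be the vector found in the proof. Suppose that class $H_a$ starts with the common strategy $y_a(0)$ and receives the common control $\hat u_a(t)$. Then (1) is reproduced without error by
$$y_a(t+1)=\varphi_{y(t),\hat u_a(t)}(p),\qquad a\in[1:M].$$
This is a WNEG on $M$ super players with weights $\bar a_{ab}=p_ap_b$, loops included. It has $k^M$ profiles in place of $k^n$.

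**Remark.** In this construction all super players have the same response function. Without control they agree after one step. With different controls they need not agree. The results of Section 5 make no assumption on the aggregated dynamics, so they exclude these simple aggregations along with all others.

The constant in Theorem 4.1 is not optimized, and particular games need much less. Consider the game used in the examples of [4],
$$C=\begin{pmatrix}0.8&0.5\\0.6&1\end{pmatrix},\qquad w=0.$$
A player chooses strategy 1 exactly when that strategy has share at least $5/7$. Hence $\{H_1,H_2\}$ is a backward equivalence whenever $2/7<P_i(H_1)<5/7$ for all $i$.

Take a cycle with unit weights whose length $n\ge8$ is divisible by four. Assign the classes in the pattern $1,1,2,2,1,1,2,2,\dots$, so that each player has one cycle neighbor in each class. Add any further edges whose total weight at each player is less than $3/2$. All shares stay in $(2/7,5/7)$, so the aggregation to four profiles remains exact. By contrast, a single added chord destroys the equal-share condition for this partition.

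## 5 Limits of aggregation

### 5.1 Networks that cannot be aggregated

For $M=2$ and $w=0$, Theorem 4.1 requires degree of order $k^6$. The next result shows that no choice of the number or sizes of the classes lowers this order.

**Theorem 5.1.** *There are absolute constants $\kappa>0$ and $d_0$, and for each $k\ge2$ a $k$-strategy game $C_k$, with the following property. For every fixed $d$ with $d_0\le d\le\kappa k^6$, a.a.s. $\mathcal G_{n,d}$ has no nontrivial backward equivalence for $(C_k,0)$.*

We first construct the game. Its thresholds are densest near the shares $0$ and $1$, where neighbor counts fluctuate least.

**Lemma 5.2.** *For each $k\ge2$ there is a $k$-strategy game $C_k$ such that, on any network, every backward equivalence for $(C_k,0)$ satisfies*
$$\big|\sqrt{P_i(U)}-\sqrt{P_j(U)}\big|\le44k^{-3}$$
*for every union $U$ of classes and all $i,j$ in a common class.*

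**Proof:** Let $r=\lfloor k/2\rfloor$ and $g=r(k-r)\ge k^2/5$. Put
$$\ell(\xi)=\log\frac{\xi}{1-\xi},\qquad z_s=\frac12\Big(\frac sk\Big)^6,\qquad h_s=\frac{\ell(z_{s+1})-\ell(z_s)}g.$$
For $s\in[1:k-1]$ and $\nu\in[1:g]$, define the *threshold* $\theta_{s,\nu}\in(z_s,z_{s+1}]$ by $\ell(\theta_{s,\nu})=\ell(z_s)+\nu h_s$. The largest threshold is $1/2$.

Define $C_k$ by $c_{1a}=0$ and
$$c_{s+1,a}-c_{sa}=\begin{cases}\exp(-ah_s),&a\le r,\\ -\exp\big(\ell(z_s)+(a-r-1)rh_s\big),&a>r.\end{cases}$$
For $a\le r<b$, let $\nu=a+(b-r-1)r$. Every $\nu\in[1:g]$ arises in this way. Against $\xi\delta_k^a+(1-\xi)\delta_k^b$, strategy $s+1$ is strictly better than $s$ exactly when $\xi>\theta_{s,\nu}$. These thresholds increase with $s$, so
$$\mathrm{br}\big(\xi\delta_k^a+(1-\xi)\delta_k^b\big)=1+|\{s:\theta_{s,\nu}<\xi\}|.\tag{4}$$

Next we bound the gaps between thresholds. We have $gh_s\le2\log(z_{s+1}/z_s)\le12/s$. On $[z_s,z_{s+1}]$,
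$$\frac{d\sqrt\xi}{d\ell}=\frac{\sqrt\xi(1-\xi)}2\le\frac{\sqrt{z_{s+1}}}2\le\frac s{\sqrt2\,k}.$$
One step of size $h_s$ therefore changes $\sqrt\xi$ by at most $30\sqrt2\,k^{-3}$. Also $\sqrt{z_1}=k^{-3}/\sqrt2$. Thus, in the increasing list formed by $0$ and all thresholds, consecutive square roots differ by at most $44k^{-3}$.

Suppose that $P_i(U)$ and $P_j(U)$ take the values $\xi<\xi'$. Let $U$ play $a$ and its complement play $b$. By (4), no threshold lies in $[\xi,\xi')$. Exchanging the two strategies shows that none lies in $[1-\xi',1-\xi)$.

If $\xi'\le1/2$, the claim follows from the gap bound. Otherwise $\xi>1/2$, because $1/2$ is a threshold. In that case,
$$\sqrt{\xi'}-\sqrt\xi\le\sqrt{1-\xi}-\sqrt{1-\xi'}\le44k^{-3}.\qquad\square$$

**Definition 5.1.** A partition of a regular network is *$\varepsilon$-equitable* if
$$\big|\sqrt{\deg_U(i)}-\sqrt{\deg_U(j)}\big|\le\varepsilon$$
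for every union $U$ of classes and all $i,j$ in a common class.

**Theorem 5.3.** *There are absolute constants $\varepsilon>0$ and $d_0$ such that, for every fixed $d\ge d_0$, a.a.s. $\mathcal G_{n,d}$ has no nontrivial $\varepsilon$-equitable partition.*

Appendix C contains the proof, which has three steps. Partitions with at most $n/\log^2n$ classes are excluded by comparing their entropy with an anti-concentration bound. If there are more classes, expansion forces every class to be small. Partitions into small classes are then excluded by revealing the edges at pairs of equivalent players.

**Proof of Theorem 5.1:** By Lemma 5.2, every backward equivalence for $(C_k,0)$ on a $d$-regular network is $44\sqrt d\,k^{-3}$-equitable. Take $\kappa=(\varepsilon/44)^2$ and apply Theorem 5.3. $\square$

**Remark.** The tolerance in Theorem 5.3 is optimal up to the constant. If $d\ge16K^2$, Lemma 4.2 splits any $d$-regular network into two classes whose neighbor counts all lie within $K\sqrt d\le d/4$ of $d/2$. This partition is $2K$-equitable.

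### 5.2 The number of super players and the effect of control

**Theorem 5.4.** *Fix $M\ge2$, $\eta\in(0,1/M]$ and $w\in[0,1)$. There are constants $\kappa>0$ and $d_0$, depending only on these, and for each $k\ge2$ a $k$-strategy game $C$, with the following property. For every fixed $d$ with $d_0\le d\le\kappa k^{2\mu}$, a.a.s. no backward equivalence for $(C,w)$ on $\mathcal G_{n,d}$ contains $M$ classes of size at least $\eta n$ each.*

With $\eta=1/(3M)$, this matches Theorem 4.1 up to a factor independent of $k$. The game uses the strategy of each class, and that of the control, as one digit of a positional number system.

**Lemma 5.5.** *For $M,\eta,w$ as above, there is a constant $\Gamma$ such that, for all large $k$, some $k$-strategy game has the following property. If $p$ and $p'=p+\xi(\delta_M^1-\delta_M^2)$ are probability vectors, all $p_a\ge\eta/2$, and $\xi\ge\Gamma k^{-\mu}$, then $p\not\sim p'$.*

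**Proof:** Let $J=\mu-1$. Put $\omega_a=(1-w)p_a$ for $a\le M$, and $\omega_{M+1}=w$ if $w>0$. The numbers $\omega_1,\dots,\omega_J$ sum to one. They are all at least some $\gamma>0$ that depends only on $\eta$ and $w$.

Let $r=\lfloor k/J\rfloor$, and take $k$ so large that $\gamma r\ge2$. Put $h_j=k^{-1}(\gamma r)^{-j}$ for $j\in[0:J]$. Label $Jr$ of the strategies by the pairs $(j,i)\in[1:J]\times[0:r-1]$, and give them the values
$$v_{(1,i)}=1+ih_1,\qquad v_{(j,i)}=ih_j\quad(j\ge2).$$
All other strategies have value zero. Define
$$c_{sa}=\sum_{l=1}^{s-1}(v_a-l/k).$$
Against a mixture with mean value $\bar v$, the best response is $1+|\{l\in[1:k-1]:l/k<\bar v\}|$.

Let $s=\lceil k\omega_1\rceil$. Since $0<\omega_1\le1-\gamma$, we have $s\in[1:k-1]$. Put $\tau_0=s/k-\omega_1\in[0,h_0)$, and for $j\in[1:J]$ define
$$i_j=\Big\lfloor\frac{\tau_{j-1}}{\omega_jh_j}\Big\rfloor,\qquad\tau_j=\tau_{j-1}-i_j\omega_jh_j.$$
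By induction, $0\le\tau_j<h_j$ and $0\le i_j<h_{j-1}/(\gamma h_j)=r$.

Let class $j$ play $(j,i_j)$. If $w>0$, let the control play $(M+1,i_{M+1})$. At $p$, the mean value is $s/k-\tau_J$, so the best response is at most $s$.

Since $i_2h_2\le1/(\gamma^2rk)\le1/4$, passing from $p$ to $p'$ raises the mean by at least $(1-w)\xi/2$. If $\xi\ge2h_J/(1-w)$, the new mean exceeds $s/k$, and the best response is at least $s+1$. Finally, $h_J=O(k^{-\mu})$. $\square$

Appendix D deduces Theorem 5.4 from this lemma.

## 6 Conclusion

The equal-share condition [4] identifies the partitions that work for all games. Once the game is fixed, a large degree alone guarantees that some partition works. On regular networks the required degree has order $k^6$. For a fixed number of classes of comparable size, each further super player multiplies this order by $k^2$, and so does an external control of fixed share.

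The closest earlier results on random networks are [5] and [12]. The result of [5] concerns exactly equitable partitions, and it also covers growing degrees. Backhausz and Szegedy [12] exclude approximate coverings of a fixed weighted graph. For fixed large degree, Theorem 5.3 allows any number of classes and lets the neighbor counts of every player deviate by a small multiple of their square root.

Some limitations remain. As with any backward equivalence, the aggregated system describes only the trajectories that start with agreement within classes. The aggregations built in Theorem 4.1 have simple dynamics. Our thresholds are sharp only up to constant factors, and the negative results say nothing about degrees below $d_0$.

## Appendix

Throughout, $m=dn$. Stirling's bounds give
$$x!\le e\sqrt x\,(x/e)^x\quad(x\ge1),\qquad(m-1)!!\ge(m/e)^{m/2}.\tag{5}$$

### A. A counting bound

Fix a partition $V_1,\dots,V_M$ of $N$ into nonempty sets, and let $\rho_a=|V_a|/n$. In a pairing, the count vector of a player records how many of its half-edges have partners in each $V_b$. The *edge matrix* $E$ has as its entry $E_{ab}$ the number of half-edges in $V_a$ with partners in $V_b$. It is symmetric, with row sums $m_a=d|V_a|$.

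The next bound is a finite form of the counting behind the entropy inequalities of Bowen [13] and Backhausz and Szegedy [12].

**Lemma A.1.** *Let $B_1,\dots,B_M$ be sets of count vectors, and let $\beta_a$ be the probability of $B_a$ under $\mathrm{Mult}(d,\rho)$. The probability that the pairing has a prescribed edge matrix $E$, and that every player of each $V_a$ has its count vector in $B_a$, is at most*
$$m^M\prod_a\beta_a^{|V_a|/2}.$$

**Proof:** Label each half-edge by the class of its partner. Let $\Lambda_a$ be the number of labelings of the half-edges of $V_a$ that are compatible with $E$ and $B_a$. Then
$$\Lambda_a\le\frac{m_a!}{\prod_bE_{ab}!},\qquad\Lambda_a\prod_b\rho_b^{E_{ab}}\le\beta_a^{|V_a|}.$$
The second inequality follows by drawing the labels independently with law $\rho$.

Given all labels, the number of pairings is
$$\prod_{a<b}E_{ab}!\prod_a(E_{aa}-1)!!\le\prod_{a,b}(E_{ab}!)^{1/2}.$$
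Take the geometric mean of the two bounds on $\Lambda_a$, and use $\sum_aE_{ab}=m_b$. By (5), the number of pairings in question is at most
$$\prod_a\big(m_a!\,\rho_a^{-m_a}\beta_a^{|V_a|}\big)^{1/2}\le(m/e)^{m/2}(e\sqrt m)^{M/2}\prod_a\beta_a^{|V_a|/2}.$$
Divide by $(m-1)!!$, and use (5) and $e\sqrt m\le m^2$. $\square$

### B. Anti-concentration

For a probability vector $\rho$, define the truncated entropy
$$S(\rho)=\sum_{a:\ \rho_a>d^{-2}}\rho_a\log(1/\rho_a).$$

**Lemma B.1.** *There are absolute constants $\varepsilon_0\in(0,0.1]$ and $d_1$ such that the following holds for $d\ge d_1$. Suppose that $\max_a\rho_a\le d/(d+1)$. Let $B$ be a set of count vectors such that $|\sqrt{x(I)}-\sqrt{x'(I)}|\le\varepsilon_0$ for all $x,x'\in B$ and all index sets $I$. Then the probability $\beta$ of $B$ under $\mathrm{Mult}(d,\rho)$ satisfies*
$$\beta\le\exp\big(-4S(\rho)-1/15\big).$$

**Proof:** *Poisson estimates.* Let $q(\lambda)$ be the largest point probability of a Poisson variable with mean $\lambda$. For any $\lambda$, the probability of a point $x\ge1$ is at most $(2\pi x)^{-1/2}$. Hence $q(\lambda)\le0.4$ for $\lambda\ge0.95$. Also, $q(\lambda)\sqrt{2\pi\lambda}\to1$ as $\lambda\to\infty$.

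Let $W$ be a set of nonnegative integers whose square roots differ by at most $\varepsilon_0$. Suppose that $W$ has minimum $x$ and maximum $x'>x$. Then
$$1\le x'-x\le\varepsilon_0(2\sqrt x+\varepsilon_0).$$
It follows that $x\ge1$ and $|W|\le2(x'-x)\le6\varepsilon_0\sqrt x$. Including the case $|W|\le1$, the Poisson probability of $W$ is at most $\max\{3\varepsilon_0,q(\lambda)\}$.

Call an index set $I$ *heavy* if $\rho(I)\ge1/(d+1)$. Let $I_1,\dots,I_r$ be disjoint heavy sets of total mass at most $2/3$. Their multinomial counts, together with the remaining count, are distributed as independent Poisson variables conditioned to sum to $d$. The means are $d\rho(I_1),\dots,d\rho(I_r)$ and some $\lambda\ge d/3$. The conditioning event has probability $q(d)$, and $q(\lambda)/q(d)\le2$ for large $d$. Therefore
$$\beta\le2\prod_{j=1}^r\max\{3\varepsilon_0,\ q(d\rho(I_j))\}.\tag{6}$$

*Heavy sets.* Put $\alpha=1-\max_a\rho_a$. There is a set $I_0$ with
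$$\min\{\alpha,1/3\}\le\rho(I_0)\le2/3.$$
Indeed, if $\alpha\le2/3$, take all indices except one of largest mass. Otherwise, add indices until the mass first reaches $1/3$. Both $I_0$ and its complement are heavy.

Let $R\ge2$ be the largest possible number of disjoint heavy sets. Apply (6) to the $\lfloor R/2\rfloor\ge R/3$ lightest sets of such a family. For $d\ge19$, this gives
$$\beta\le2(0.4)^{\lfloor R/2\rfloor}\le(0.8)^{R/3}\le e^{-R/15}.\tag{7}$$

*Entropy.* At most $R$ single indices are heavy. Any $R$ or fewer indices of total mass $s$ contribute at most $s\log(R/s)\le\log R+1$ to $S(\rho)$.

The other indices can be grouped greedily into at most $R$ heavy sets, each of mass less than $2/(d+1)$, and one set that is not heavy. Their total mass is thus at most $3R/d$. They contribute at most
$$2\min\{1,3R/d\}\log d\le2\log(3R).$$
Hence
$$S(\rho)\le3\log R+4.\tag{8}$$

*Three cases.* Fix $R_0\ge2$ such that $R/15\ge4(3\log R+4)+1$ for all $R\ge R_0$. Then fix $\alpha_0\in(0,1/3)$ with $\alpha_0+\alpha_0\log(R_0/\alpha_0)\le1/120$.

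**Case 1:** $R\ge R_0$. The claim follows from (7) and (8).

**Case 2:** $R<R_0$ and $\alpha\le\alpha_0$. The index of largest mass contributes at most $\alpha_0$ to $S(\rho)$. The other heavy indices contribute at most $\alpha_0\log(R_0/\alpha_0)$, and the rest at most $6R_0(\log d)/d$. So $S(\rho)\le1/60$ for large $d$. The claim follows because $\beta\le e^{-2/15}$ by (7).

**Case 3:** $R<R_0$ and $\alpha>\alpha_0$. Apply (6) to $I_0$ alone, noting that $d\rho(I_0)\ge\alpha_0d$. For $\varepsilon_0$ small enough and $d_1$ large enough,
$$\beta\le\exp\big(-4(3\log R_0+4)-1\big).$$
The claim follows from (8). $\square$

### C. Proof of Theorem 5.3

Take $\varepsilon=\varepsilon_0/2$ and $d_0=\max\{d_1,729\}$. By Lemma 2.2, we may estimate probabilities in the pairing model. We may also assume the eigenvalue bound, which implies that the network is connected.

Since $\varepsilon<1$, an $\varepsilon$-equitable partition with at least two classes has the following properties.

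(a) If one player of a class has a neighbor in a union of classes, then every player of that class does.

(b) The classes that contain a neighbor of a class $H$ have total size at most $d|H|$. Indeed, by (a), all their players are adjacent to $H$.

(c) Every class has at most $dn/(d+1)$ players. Indeed, connectivity and (a) give each player of $H$ a neighbor outside $H$, so $|H|\le d(n-|H|)$.

**Step 1: a.a.s. there is no such partition with $2\le M\le n/\log^2n$.**

Given such a partition $V_1,\dots,V_M$, record $M$, the vector $\rho$, the edge matrix $E$, and the count vector $z^a$ of one player in each $V_a$. By (a), row $a$ of $E$ vanishes outside the support of $z^a$, which has at most $d$ elements. The number of possible records is therefore $\exp(O(n/\log n))=e^{o(n)}$.

By (b) and (c), we need only consider records in which $\max_a\rho_a\le d/(d+1)$ and the support of $z^a$ has $\rho$-mass at most $d\rho_a$.

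Fix such a record. Let $B_a$ be the set of count vectors $x$ with $|\sqrt{x(I)}-\sqrt{z^a(I)}|\le\varepsilon$ for all $I$. Every player of $V_a$ has its count vector in $B_a$. Lemma B.1 gives
$$\beta_a^{1/4}\le e^{-S(\rho)-1/60}\qquad\text{for all }a.$$
All members of $B_a$ have the same support as $z^a$, so $\beta_a\le(d\rho_a)^d$. Consequently,
$$\beta_a^{1/4}\le\rho_a^{d/8}\le\rho_a\qquad\text{whenever }\rho_a\le d^{-2}.$$
Multiplying these bounds, and using $\beta_a^{1/4}\le1$ when $\rho_a>d^{-2}$, we obtain
$$\prod_a\beta_a^{n\rho_a/2}\le e^{-n/60}\prod_a\rho_a^{n\rho_a}.$$

At most $\prod_a\rho_a^{-n\rho_a}$ ordered partitions have the recorded sizes, and $m^M=e^{o(n)}$. By Lemma A.1, the total probability is at most $e^{-n/60+o(n)}$.

**Step 2: if $M>n/\log^2n$ and $n$ is large, every class has at most $n^{2/3}$ players.**

Let $X$ be the union of the classes of size at most $2\log^2n$. Fewer than $n/(2\log^2n)$ classes are larger, so $|X|\ge n/(2\log^2n)$.

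Suppose that a class $H$ has more than $n^{2/3}$ players, and let $l\ge1$ be its distance from $X$. Applying (b) along a shortest path gives $|H|\le2d^l\log^2n$. Hence $d^l\ge n^{2/3-o(1)}$.

There is no walk of length $l-1$ from $X$ to $H$. The usual spectral estimate for distances (cf. [14]) gives
$$0=\mathbf 1_X^TA^{l-1}\mathbf 1_H\ge d^{l-1}\frac{|X||H|}n-(3\sqrt d)^{l-1}\sqrt{|X||H|}.$$
Since $d\ge729$, it follows that
$$n^{-1/3-o(1)}\le\frac{|X||H|}{n^2}\le(9/d)^{l-1}\le d^{-2(l-1)/3}\le n^{-4/9+o(1)}.$$
This is impossible for large $n$.

**Step 3: a.a.s. there is no such partition with $M\le n-1$ and all classes of size at most $n^{2/3}$.**

Let $v\ge2$ be the number of players in classes of size at least two. There are at most $\binom nv v!\le n^v$ partitions with a given $v$. Fix one, and fix a list of $r\ge v/3$ disjoint pairs of players, each pair lying within a class.

Suppose that the pairing is simple and the partition is $\varepsilon$-equitable. Assign each edge that meets a listed pair to the earliest pair it meets. At least $dr$ edges are assigned, and at most $r$ of them join the two members of a pair. Each of the others has exactly one end in its assigned pair. We can therefore name a *first* and a *second* member in each pair so that at least $(d-1)r/2$ of these ends are at second members.

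Fix one of the $2^r$ ways of naming the members. Visit the pairs in order, taking the first member before the second. At each player, reveal one by one the partners of its half-edges that are still unmatched. Call a reveal at a second member a *test*. For the naming found above, there are at least $(d-1)r/2$ tests.

At a test, all neighbors of the first member are already known. By (a), the new partner must lie in one of their classes. So at most $d^2n^{2/3}$ outcomes pass the test. Every other reveal has at most $m$ outcomes.

Give a complete history with $f$ reveals and $\tau$ tests the weight $m^{-(f-\tau)}(d^2n^{2/3})^{-\tau}$. By these bounds on the branching, the histories that pass all tests have total weight at most one.

The probability of a history with $f$ reveals is
$$\frac1{(m-1)(m-3)\cdots(m-2f+1)}\le(e/m)^f.$$
This follows from (5), because the denominator consists of the $f$ largest factors of $(m-1)!!$. So the probability of a history is at most $e^f(dn^{-1/3})^\tau$ times its weight, and $f\le2dr$.

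For large $n$, the probability that the pairing is simple and the fixed partition is $\varepsilon$-equitable is therefore at most
$$2^re^{2dr}(dn^{-1/3})^{(d-1)r/2}\le n^{-6r}\le n^{-2v}.$$
Summing over partitions gives at most $\sum_{v\ge2}n^{-v}=o(1)$.

Steps 1–3 cover all nontrivial partitions. $\square$

### D. Proof of Theorem 5.4

Constants in this proof depend only on $M$, $\eta$ and $w$. Since $k^{2\mu}\ge d_0/\kappa$, we may assume that $k$ is large. Use the game of Lemma 5.5.

Suppose that a backward equivalence has classes $H_1,\dots,H_M$ of size at least $\eta n$. Put $V_a=H_a$ for $a<M$, and let $V_M$ consist of all remaining players. Then every $\rho_a\ge\eta$.

A profile that is constant on each $V_a$ is constant on every class, and $V_1$ is itself a class. Hence the count vectors of all players in $V_1$ lie in one equivalence class $B$ of the relation $x/d\sim x'/d$. There are at most $(d+1)^M$ choices of $B$.

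We bound the probability $\beta$ that $X\in B$, where $X$ has law $\mathrm{Mult}(d,\rho)$. Call a count vector *good* if all its entries are at least $\eta d/2$. By the Chernoff bound, $X$ fails to be good with probability at most $Me^{-\eta d/8}$.

Condition on $X_3,\dots,X_M$. If a good outcome is still possible, then $X_1$ is binomial with at least $\eta d$ trials and success probability in $[\eta,1-\eta]$. Each of its values then has probability $O(d^{-1/2})$. By Lemma 5.5, at most $1+\Gamma dk^{-\mu}$ values give a good vector in $B$. Thus
$$\beta\le Me^{-\eta d/8}+O\big(d^{-1/2}+\sqrt d\,k^{-\mu}\big).$$
Choose $d_0$ so large and $\kappa$ so small that $\beta\le(2M)^{-2/\eta}$.

Apply Lemma A.1 with $B_1=B$ and no restriction on the other classes. Sum over at most $M^n$ ordered partitions, $(d+1)^M$ sets $B$, and $(m+1)^{M^2}$ edge matrices. The total probability is at most
$$n^{O(1)}M^n(2M)^{-n}=o(1).$$
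Lemma 2.2 i) completes the proof. $\square$
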